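# The Price of an Unknown Overlook Probability in Discrete Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of $R$ boxes according to a known prior $p_1\ge\dots\ge p_R>0$. Each inspection of the right box misses it, independently, with an unknown probability $\alpha$. A plan is judged by the largest ratio, as $\alpha$ varies, of its expected number of inspections to that of the optimal plan for the true $\alpha$. Over the range $1/4\le\alpha<1$, the least ratio attainable by a randomized plan is shown to be exactly

$$\Pi=\Big(\sum_i\sqrt{p_i}\Big)^2\Big/\sum_i p_i\Big[2i-1+\sum_{j<i}\ln(p_j/p_i)\Big].$$

A square-root rule using one random number attains it. Over $0\le\alpha<1$ the least ratio lies between $\Pi$ and $\Pi+1$. The supremum of $\Pi$ over priors lies between $\frac14\ln R$ and $\frac14\ln R+\frac65$. If only the order of the $p_i$ is known, the least ratio over $0\le\alpha<1$ is exactly $1+\frac13+\dots+\frac1{2R-1}$.

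We also treat unequal overlook probabilities, of which only the ratios of the logarithms are known. An extension of $\Pi$ is then a lower bound; when it exceeds 1, it is exact for overlook probabilities sufficiently near 1. It can be arbitrarily close to $R$.

## 1. Summary and Introduction

A repairman may know from his records where a fault is likely to be, and yet not know how readily the present fault will show itself under test. An intermittent fault is hard to detect wherever it is. He cannot calibrate the test on this fault, because his first success ends the search.

Chew [3] proved that, when the overlook probabilities are known, it is optimal always to make the inspection most likely to succeed. (See also Staroverov [10], and Blackwell's result reported by Matula [5].) In his last section he gives a simpler plan for two boxes, and observes that it calls only for the ratio of the logarithms of the two overlook probabilities. This is true of the periodic part of the plan. The length of its initial run of inspections, however, depends on the probabilities themselves. We are thus led to ask how well one can search when the prior and these ratios really are all that is known. In Chew's special case of equal overlook probabilities, this means that their common value is unknown.

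The closest earlier work known to us is that of Richardson and Belkin [7]. They put a prior distribution on an unknown sweep width, find Bayes plans, and study the effect of assuming a wrong width. We assume no such prior, and ask for the best guarantee over all plans.

The square-root proportions which appear below are not new. They are optimal for a *memoryless* searcher, who draws each box independently from a fixed distribution; see Press [6], Snider [9], and Salamatian et al. [8]. Together with Arikan's inequality [1], that rule gives a ratio of at most $1+\ln R$ for equal overlook probabilities. Those results do not say whether a searcher with memory should vary his proportions as failures accumulate, as a Bayes plan does. We show that he cannot improve on the ratio $\Pi$ by doing so, and we construct a schedule that attains $\Pi$ for every prior and every $\alpha\ge1/4$. The lower bound averages over the unknown scale. This is the familiar invariance idea of minimax theory, used for search on the line by Beck and Newman [2].

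Section 2 gives the lower bound for arbitrary known ratios, and a matching plan for overlook probabilities near 1. Section 3 contains the sharpest results, which concern equal overlook probabilities. Section 4 gives nonrandomized plans, which may be made ultimately periodic, with slightly weaker guarantees over the whole range.

## 2. The Main Problem

Let $p_i>0$ be the probability that the object is in box $i$, $i=1,\dots,R$, where $R\ge2$. An inspection of box $i$ costs one unit. If the object is there, the inspection misses it with probability

$$\alpha_i=e^{-s\rho_i},$$

independently of other inspections. There are no false detections. The numbers $\rho_i>0$ are known to the statistician, and $s>0$ is not.

A *searching plan* is an infinite sequence of boxes, possibly chosen at random, whose law does not depend on $s$. Adaptive procedures are included, since nothing but failure is seen before the end. Let $N$ be the number of inspections needed, and let $V(s)$ be its least expected value when $s$ is known. Put

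$$r(\delta,s)=E_s[N\mid\delta]/V(s).$$

A plan is *minimax* on a set of values of $s$ if it minimizes the supremum of $r$ over that set.

Call the $(n+1)$st inspection of box $i$ the *observation* $(i,n)$. It is the successful one with probability $f_{in}=p_i(1-\alpha_i)\alpha_i^n$. By [3], the optimal plan for known $s$ takes the observations in decreasing order of $f_{in}$. Each pair of distinct observations then contributes the smaller of its two probabilities to $E[N]-1$. Hence

$$V(s)=\tfrac12+\tfrac12\sum_{i,j}\sum_{n,m\ge0}\min(f_{in},f_{jm}).\tag{2.1}$$

Define

$$u_i=\sqrt{p_i/\rho_i},\qquad x_i=\tfrac12\ln(p_i\rho_i),\qquad K(x)=(1+|x|)e^{-|x|},$$

$$c_{ij}=u_iu_jK(x_i-x_j),\qquad A=\Big(\sum_iu_i\Big)^2,\qquad C=\sum_{i,j}c_{ij},\qquad \Pi=\frac AC.\tag{2.2}$$

Since $\sum u_i^2\le C\le A$, we have $1\le\Pi\le R$. Moreover, $\Pi=1$ only when all the products $p_i\rho_i$ are equal.

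We shall write $W(t)=1/(e^t-1)$ and $w_i=W(s\rho_i)=\alpha_i/(1-\alpha_i)$. The partial fraction expansion of the hyperbolic cotangent gives

$$W(t)=\frac1t-\frac12+\frac t{12}-g(t),\qquad g(t)=\sum_{l\ge1}\frac{2t^3}{4\pi^2l^2(4\pi^2l^2+t^2)}.\tag{2.3}$$

For $t>0$ and $y\ge1$ it follows that $0\le g(t)\le t^3/720$ and $g(yt)\le y^3g(t)$.

Given positive shares $\sigma_1,\dots,\sigma_R$ with sum 1, define the plan $\delta(\sigma)$ as follows:

- (i) draw $\phi_1,\dots,\phi_R$ independently and uniformly from $(0,1)$;
- (ii) give observation $(i,n)$ the key $(n+\phi_i)/\sigma_i$;
- (iii) take the observations in increasing order of key until the object is found.

The expected number of keys of box $j$ below a fixed $t\ge0$ is $\sigma_jt$. The expected position of $(i,n)$ is therefore

$$n+1+(1-\sigma_i)(n+\tfrac12)/\sigma_i=\tfrac12+(n+\tfrac12)/\sigma_i,$$

and so

$$E_s[N\mid\delta(\sigma)]=\tfrac12+\sum_i\frac{p_i}{\sigma_i}\big(w_i+\tfrac12\big).\tag{2.4}$$

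Unless otherwise stated we take $\sigma_i=u_i/\sqrt A$, for which $\sum p_i/(\sigma_i\rho_i)=A$. Call the resulting plan $\delta_1$, and put $B=\sum p_i\rho_i/\sigma_i$.

**Theorem 1:**

(a) *Every plan $\delta$ satisfies $\limsup_{s\to0}r(\delta,s)\ge\Pi$.*

(b) *If $\Pi>1$, then $r(\delta_1,s)\le\Pi$ for $0<s\le 6(\Pi-1)/B$. Thus $\delta_1$ is minimax on this interval, with value exactly $\Pi$.*

(c) *Whenever all $\alpha_i\ge1/2$, we have $r(\delta_1,s)\le1.04\,\Pi$.*

Two lemmas are needed, one for the denominator of $r$ and one for the numerator.

**Lemma 1:** *Let $\rho^*=\max\rho_i$. For all $i,j$,*

$$\frac{2c_{ij}}s\le\sum_{n,m}\min(f_{in},f_{jm})\le e^{s\rho^*}\frac{2c_{ij}}s.\tag{2.5}$$

*Consequently $V(s)\ge\frac12+C/s$, and $sV(s)\to C$ as $s\to0$.*

**Proof:** Put $v_i=p_i\rho_i$ and $F_i(t)=sv_ie^{-s\rho_it}$. Then $f_{in}$ is the average of $F_i$ over $[n,n+1]$, and $f_{in}\le e^{s\rho^*}F_i(t)$ on that interval. A minimum of averages is at least the average of the minimum. The sum in (2.5) therefore lies between $I$ and $e^{s\rho^*}I$, where

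$$I=\int_0^\infty\!\!\int_0^\infty\min\{F_i(t),F_j(t')\}\,dt\,dt'.$$

Suppose $v_i\le v_j$. Integrating over level sets gives

$$I=\int_0^{sv_i}\frac{\ln(sv_i/z)\,\ln(sv_j/z)}{s^2\rho_i\rho_j}\,dz=\frac{v_i\,[2+\ln(v_j/v_i)]}{s\rho_i\rho_j}=\frac{2c_{ij}}s.$$

The assertions about $V$ follow from (2.1). ∎

**Lemma 2:** *Every plan $\delta$ satisfies $\limsup_{s\to0}sE_s[N\mid\delta]\ge A$.*

**Proof:** Let $n_i(k)$ be the possibly random number of times box $i$ occurs among the first $k$ terms of $\delta$. Then

$$E_s[N\mid\delta]=E\sum_{k\ge0}\sum_ip_ie^{-s\rho_in_i(k)},$$

which is nonincreasing in $s$. Suppose that it is at most $L/s$ for $s\le s_1$. It is then at most $L/s+L/s_1$ for all $s$. Fix $\varepsilon>0$, multiply by $s^\varepsilon e^{-s}/\Gamma(1+\varepsilon)$, and integrate over $s>0$:

$$E\sum_{k\ge0}\sum_i\frac{p_i}{(1+\rho_in_i(k))^{1+\varepsilon}}\le\frac L\varepsilon+\frac L{s_1}.\tag{2.6}$$

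The numbers $n_i(k)+1/\rho_i$ have sum $k+a$, where $a=\sum1/\rho_i$. By Hölder's inequality, the inner sum in (2.6) is at least $A_\varepsilon(k+a)^{-1-\varepsilon}$, where

$$A_\varepsilon=\Big[\sum_i(p_i\rho_i^{-1-\varepsilon})^{1/(2+\varepsilon)}\Big]^{2+\varepsilon}.$$

Since $\sum_{k\ge0}(k+a)^{-1-\varepsilon}\ge a^{-\varepsilon}/\varepsilon$, we obtain $A_\varepsilon a^{-\varepsilon}\le L+\varepsilon L/s_1$. Letting $\varepsilon\to0$ gives $A\le L$. ∎

**Proof of Theorem 1:** Part (a) follows from the two lemmas. For $s$ as in (b), equations (2.3) and (2.4) give

$$E_s[N\mid\delta_1]\le\frac12+\frac As+\frac{sB}{12}\le\Pi\Big(\frac12+\frac Cs\Big)\le\Pi V(s).$$

For (c), the function $t(W(t)+\frac12)=\frac t2\coth\frac t2$ is increasing, and equals $\frac32\ln2<1.04$ at $t=\ln2$. Hence (2.4) is at most $\frac12+1.04A/s\le1.04\,\Pi V(s)$. ∎

The bound $\Pi\le R$ is sharp. Take $\rho_i=\varepsilon^i$ and $p_i$ proportional to $\varepsilon^i$. The $u_i$ are then equal, and $\Pi\to R$ as $\varepsilon\to0$. On the other hand, inspecting the boxes in rotation always gives $r\le R$, since it reaches $(i,n)$ by stage $R(n+1)$ and no plan reaches it before stage $n+1$. In the worst case, therefore, knowing the prior and all the ratios gives no better guarantee than knowing nothing.

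We can also see that the initial run of Chew's plan cannot be made independent of $s$. Take $p=(0.99,\,0.01)$ and $\rho=(1,2)$. Inequality (4.7) of [3] bounds the excess of his plan over $V(s)$ by $p_2w_2\le0.005/s$. Here $A-C>0.08$. By Lemmas 1 and 2, every plan independent of $s$ has excess above $0.08/s$ for some arbitrarily small values of $s$.

## 3. A Special Case

Now let all $\rho_i=1$. The boxes share an unknown overlook probability $\alpha=e^{-s}$, and we write $w=\alpha/(1-\alpha)$. Number them so that $p_1\ge\dots\ge p_R$. Then

$$A=\Big(\sum_i\sqrt{p_i}\Big)^2,\qquad C=\sum_ip_i\Big[2i-1+\sum_{j<i}\ln\frac{p_j}{p_i}\Big].\tag{3.1}$$

The interval in Theorem 1(b) depends on the prior and may be very short. We obtain a fixed interval by giving all the boxes the same phase. Define $\delta_2$ as follows:

- (i) draw a single $\phi$ uniformly from $(0,1)$;
- (ii) give observation $(i,n)$ the key $(n+\phi)/\sqrt{p_i}$;
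- (iii) take the observations in increasing order of key, breaking ties by the smaller box index.

For fixed $\phi$, this is a classical divisor method of apportionment applied to the numbers $\sqrt{p_i}$.

**Theorem 2:** *For every $R$, every prior, and every common $\alpha$ with $1/4\le\alpha<1$,*

$$E_s[N\mid\delta_2]-V(s)\le(A-C)/s,\qquad r(\delta_2,s)\le\Pi.$$

*Thus $\delta_2$ is minimax, with value exactly $\Pi$, on every range $\alpha_0\le\alpha<1$ with $\alpha_0\ge1/4$.*

We first reduce the theorem to an inequality for two boxes, by the usual device of adding up pairwise delays. Fix $j<i$, and put $y=y_{ij}=\sqrt{p_j/p_i}$ and $\eta=y-1$. Observation $(j,n+d)$ precedes $(i,n)$ exactly when $d\le\eta(n+\phi)$.

Let $\tau=n+\phi$, where $n$ has the geometric law $(1-\alpha)\alpha^n$ and is independent of $\phi$. The function $T(t)=\Pr(\tau\ge t)$ interpolates $\alpha^t$ linearly between the nonnegative integers. Observations in the object's own box contribute $1+w$ to $E[N]$. Collecting the remaining terms by pairs of boxes gives

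$$E_s[N\mid\delta_2]=1+w+\sum_{j<i}p_iQ(y_{ij}),\qquad V(s)=1+w+\sum_{j<i}p_iS(y_{ij}),\tag{3.2}$$

where

$$Q(y)=1+w+\sum_{d\ge1}\big[T(d/\eta)+y^2\alpha^d(1-T(d/\eta))\big],\tag{3.3}$$

$$S(y)=1+w+\sum_{d\ge1}\min(1,y^2\alpha^d).\tag{3.4}$$

In (3.3) and (3.4), the term $1+w$ comes from the differences $d\le0$. When $y=1$ we read $T(d/\eta)$ as 0, so that $Q(1)=S(1)$.

Now $A-C=\sum_{j<i}2p_i(y_{ij}-1-\ln y_{ij})$. It is therefore enough to prove

$$Q(y)-S(y)\le\frac{2(y-1-\ln y)}s\qquad(y>1,\ 0<s\le\ln4).\tag{3.5}$$

Indeed, (3.5) gives the first inequality of the theorem. The second follows because $(A-C)/s=(\Pi-1)C/s\le(\Pi-1)V(s)$, and minimaxity then follows from Theorem 1(a).

By (2.5), $S(y)\ge2(1+\ln y)/s$. Hence (3.5) holds whenever

$$Q(y)\le2y/s.\tag{3.6}$$

The next two lemmas cover all $y>1$.

**Lemma 3:** *Inequality (3.5) holds for $1<y\le2$.*

**Proof:** Put $b=s/\eta$ and $\mu=2(\ln y)/\eta$. Since $(\ln y)/(y-1)$ is decreasing and at most $y^{-1/2}$, we have $\mu\ge\ln4$ and $\mu^2\le4/y$.

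Hoeffding's lemma [4] states that $Ee^{-sX}\le e^{-sEX+s^2/8}$ when $X$ lies in an interval of length 1. Now $T(t)=Ee^{-sX}$ for an $X$ with mean $t$ supported on two adjacent integers. Using also convexity and $1-e^{-z}\le z$, we get

$$e^{-bd}\le T(d/\eta)\le e^{s^2/8}e^{-bd},\qquad 1-y^2\alpha^d\le\eta(bd-\mu).\tag{3.7}$$

Note that $s^2/8<1/4$.

*Suppose first that $b>\mu$.* Then $y^2\alpha<1$, so $Q-S=\sum_{d\ge1}T(d/\eta)(1-y^2\alpha^d)$. By (3.7),

$$s(Q-S)\le e^{1/4}\eta^2b\sum_{d\ge1}e^{-bd}(bd-\mu)=e^{1/4}\eta^2\,bW(b)\,[\,b+bW(b)-\mu\,].$$

Here $bW(b)\le e^{-b/2}\le\frac12$. The function $e^{-b/2}(b+\frac12-\ln4)$ has maximum $e^{-3/4}$. Hence $s(Q-S)\le e^{-1/2}\eta^2<0.61\,\eta^2$. On the other hand,

$$2(y-1-\ln y)=2\eta^2\int_0^1\frac{t\,dt}{1+\eta t}\ge2(1-\ln2)\eta^2>0.61\,\eta^2,$$

which proves (3.5).

*Suppose next that $b\le\mu$.* We prove (3.6). Let $Q_0$ be (3.3) with $T(d/\eta)$ replaced by $e^{-bd}$. Since $b+s=by$, expansion (2.3) gives

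$$\begin{aligned}Q_0&=1+(1+y^2)W(s)+W(b)-y^2W(by)\\&=\frac{2y}s-\frac{sy}{12}-(1+y^2)g(s)-g(b)+y^2g(by).\end{aligned}$$

Using $b^2\le4/y$, the terms in $g$ total at most

$$\frac{(y^5-1)b^3}{720}\le\frac{sy}{180}\,(y^{-2}+y^{-1}+1+y+y^2)\le\frac{31sy}{720}.$$

Thus $Q_0\le2y/s-29sy/720$.

It remains to estimate $Q-Q_0=\sum_{d\ge1}[T(d/\eta)-e^{-bd}](1-y^2\alpha^d)$. Discard the negative terms, and use (3.7) together with $e^{s^2/8}-1\le s^2/7$. Writing $z_+=\max(z,0)$, we obtain

$$Q-Q_0\le\frac{s^2\eta}7\,e^{-\mu}\sum_{d\ge1}(bd-\mu)_+\,e^{-(bd-\mu)}.$$

The function $z_+e^{-z}$ is unimodal, with integral 1 and maximum $1/e$. The last sum is therefore at most $1/b+1/e$. Since $e^{-\mu}\le1/4$, $\eta+s/e\le2$ and $\eta\le y/2$,

$$Q-Q_0\le\frac{s\eta}{28}\Big(\eta+\frac se\Big)\le\frac{sy}{28}<\frac{29sy}{720}.$$

This proves (3.6). ∎

**Lemma 4:** *Inequality (3.6) holds for $y\ge2$ and $0<s\le\ln4$.*

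**Proof:** Since $\alpha^dT(t)=T(t+d)$, we have

$$\sum_{d\ge1}T(d/\eta)=E\lfloor\eta\tau\rfloor,\qquad\sum_{d\ge1}\alpha^dT(d/\eta)=E\lfloor\eta\tau/y\rfloor.$$

Let $\{z\}$ denote the fractional part of $z$, and put $\psi(\beta)=\frac12-E\{\beta\tau\}$. As $E\tau=w+\frac12$, formula (3.3) becomes

$$Q=y(2w+1)+\psi(\eta)-y^2\psi(\eta/y).\tag{3.8}$$

The density of $\tau$ is $(1-\alpha)^2\sum_{M\ge1}\alpha^{M-1}\mathbf 1_{[0,M)}$. Put $q(z)=\{z\}(1-\{z\})$. Then $\int_0^M(\frac12-\{\beta t\})\,dt=q(\beta M)/(2\beta)$, so

$$\psi(\beta)=\frac{(1-\alpha)^2}{2\beta}\sum_{M\ge1}\alpha^{M-1}q(\beta M).\tag{3.9}$$

In particular, $\psi(\eta)\le(1-\alpha)/(8\eta)$.

The value $q(z)$ is an increasing concave function, vanishing at zero, of the distance from $z$ to the integers. Hence $q(\beta M)+q(\beta(M+1))\ge q(\beta)$. In (3.9), keep the term $M=1$ and group the others in the pairs $(2,3),(4,5),\dots$. The sum is then at least $q(\beta)(1+\alpha^2+\alpha^4+\cdots)$. For $\beta=\eta/y$ we have $q(\beta)=\eta/y^2$, and so

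$$y^2\psi(\eta/y)\ge\frac{y\theta}2,\qquad\text{where }\theta=\frac{1-\alpha}{1+\alpha}=\tanh\frac s2\le\frac35.$$

Insert these bounds in (3.8), and use $2w+1\le2/s+s/6$ and $\eta y\ge2$. The result is

$$\frac Qy-\frac2s\le\frac s6+\frac{1-\alpha}{16}-\frac\theta2=\theta\Big[\frac{\operatorname{artanh}\theta}{3\theta}+\frac1{8(1+\theta)}-\frac12\Big].$$

The bracket is convex on $[0,3/5]$, since $(\operatorname{artanh}\theta)/\theta$ has a power series with nonnegative coefficients. Its values at the endpoints are $-\frac1{24}$ and $\frac59\ln2+\frac5{64}-\frac12<-0.03$. It is therefore negative throughout. This proves the lemma, and with it Theorem 2. ∎

For two boxes, $\Pi=(1+y)^2/(y^2+3+2\ln y)$ with $y=\sqrt{p_1/p_2}$. Prior odds of 25 to 1, for example, give $\Pi\approx1.153$. We next determine how large $\Pi$ can be for $R$ boxes.

**Theorem 3:** *For equal overlook probabilities,*

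$$\tfrac14\ln R\le\sup_p\Pi\le\tfrac14\ln R+\tfrac65.$$

**Proof:** The ratio $\Pi$ is unchanged when the $p_i$ are multiplied by a constant. For the lower bound take $p_i=i^{-2}$, and put $H=\sum_{i\le R}1/i$. Then $A=H^2$. Since $\sum_{j<i}\ln(i/j)=\ln(i^i/i!)\le i$, formula (3.1) gives $C\le4H$. Hence $\Pi\ge H/4\ge\frac14\ln R$.

For the upper bound, scale so that $\sum u_i=1$, and recall that $x_i=\ln u_i$. Put

$$F(t)=\sum_iu_ie^{-|t-x_i|}.$$

The convolution of $e^{-|x|}$ with itself is $K$. Therefore $\int F=2$ and $\int F^2=1/\Pi$. Also $F(t)\le Re^t$ everywhere. For $t\ge x_1$ we have $F(t)=me^{x_1-t}$, where $m=F(x_1)\ge u_1\ge1/R$.

Let $\gamma=2/(\ln R+4.8)$, $z=m/\gamma$, and $t_0=\ln(\gamma/R)<x_1$. The interval $[t_0,x_1]$ has length at most $\ln R+\ln z$, and the integral of $F$ over it is at least $2-\gamma-m$. Use $F^2\ge2\gamma F-\gamma^2$ on this interval, and add $\int_{x_1}^\infty F^2=m^2/2$. This gives

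$$\frac1\Pi\ge4\gamma-\gamma^2\Big(\ln R+2+2z+\ln z-\frac{z^2}2\Big).$$

The maximum of $2z+\ln z-z^2/2$ occurs at $z=1+\sqrt2$ and is less than $2.8$. Hence $1/\Pi\ge4/(\ln R+4.8)$. ∎

Suppose now that the statistician can only rank the boxes. The resulting ratio is asymptotically twice the worst case of Theorem 3, and here no restriction on $\alpha$ is needed.

**Theorem 4:** *Let one plan be required to serve for all priors $p_1\ge\dots\ge p_R\ge0$ and all common $\alpha\in[0,1)$. The least possible supremum of $r$ is*

$$h=1+\frac13+\dots+\frac1{2R-1}.$$

*It is attained by $\delta(\sigma)$ with $\sigma_i=1/[(2i-1)h]$.*

**Proof:** Put $J(p)=(w+\frac12)\sum(2i-1)p_i$. Since $S(y)\ge S(1)=1+2w$, equation (3.2), applied to the boxes with $p_i>0$, gives $V\ge\frac12+J(p)$. Equality holds when $p$ is uniform on the first $k$ boxes. By (2.4), the stated plan costs $\frac12+hJ(p)\le hV$.

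Conversely, suppose that $\delta$ always has ratio at most $\Lambda$. Every nonincreasing prior is a convex combination of the uniform priors just mentioned. By linearity, $E_s[N\mid\delta]\le\Lambda(\frac12+J(p))$ for every such prior. Choose $p_i=c/(2i-1)^2$, with $c$ the normalizing constant. Then $A=ch^2$, while $sJ(p)\to ch$ as $s\to0$. Lemma 2 gives $\Lambda\ge h$. ∎

## 4. An Approximation

When overlooking is rare, it matters most that the first inspection of each box be made early. We now reserve a fraction of the stages for these first inspections. This gives a guarantee for every $s$ and removes the need to randomize.

Return to general $\rho_i$, with $p_1\ge\dots\ge p_R>0$ and $\sigma_i=u_i/\sqrt A$. For $0<\varepsilon<1$, define $\delta_3$ as follows:

- (i) give observation $(i,n)$ the deadline $D(i,n)=\dfrac i\varepsilon+\dfrac n{(1-\varepsilon)\sigma_i}$;
- (ii) take the observations in order of deadline, breaking ties by the smaller box index.

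**Theorem 5:**

(a) *With $\varepsilon=1/(1+\sqrt\Pi)$, we have $r(\delta_3,s)\le(1+\sqrt\Pi)^2$ for all $s>0$.*

(b) *If the overlook probabilities are equal and $\varepsilon=1/(1+\Pi)$, then $r\le\Pi+1$ for all $\alpha\in[0,1)$.*

(c) *For any $\zeta>0$, either bound multiplied by $1+\zeta$ is achieved by a nonrandomized, ultimately periodic plan.*

**Proof:** Among the observations with deadline at most $t$, at most $\varepsilon t$ have $n=0$, and at most $\sum_i(1-\varepsilon)\sigma_it$ have $n\ge1$. The total is at most $t$, so every observation meets its deadline. With $G=\sum ip_i$, it follows that

$$E_s[N\mid\delta_3]\le\frac G\varepsilon+\frac1{1-\varepsilon}\sum_i\frac{p_iw_i}{\sigma_i}.\tag{4.1}$$

In any plan the first inspections of the boxes occur at distinct stages, so $G\le V(s)$. Since $w_i\le1/(s\rho_i)$, the sum in (4.1) is at most $A/s\le\Pi V(s)$. Thus $r\le1/\varepsilon+\Pi/(1-\varepsilon)$, which proves (a).

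In case (b), the right side of (4.1) equals $(1+\Pi)(G+wC)$. We must show that $V\ge G+wC$. This is clear for $\alpha=0$. For $\alpha>0$, consider the function $\sum_{d\ge1}\min(1,e^v\alpha^d)$ of $v\ge0$. It is continuous and piecewise smooth, and equals $w$ at $v=0$. Its derivative is a geometric series with ratio $\alpha$ and first term at least $\alpha$, and so is at least $w$. Taking $v=2\ln y$ in (3.4) gives $S(y)\ge1+2w(1+\ln y)$. By (3.2) and (3.1),

$$V\ge1+w+\sum_{j<i}p_i\,[1+2w(1+\ln y_{ij})]=G+wC.$$

For (c), increase each spacing $1/[(1-\varepsilon)\sigma_i]$ to a rational number, by a factor of at most $1+\zeta$. The new deadlines are still met, and the bound (4.1) grows by at most this factor. Beyond $R/\varepsilon$, the pattern of deadlines repeats with period any common multiple of the spacings. ∎

We close with what has not been settled. For equal overlook probabilities, the minimax ratio is exactly $\Pi$ on $[1/4,1)$. On the full range $[0,1)$ we have proved only that it lies between $\Pi$ and $\Pi+1$, and we do not know whether it always equals $\Pi$.
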